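\documentclass[a4paper, 11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\textbf{Tame Geometry and Spurious Minima of Regularized Variable Projection for Wide Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
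Regularized variable projection (VarPro) computes the output layer of a network by ridge regression with parameter $\varepsilon$ and trains the hidden features on the remaining residual. When the ridge penalty is left out of this outer loss, the problem stays nonconvex at infinite width. We show that it then has spurious local minima, and we determine how bad they can be. If the feature map is definable in an o-minimal structure, as the usual ones are, every critical point has residual $O(\varepsilon^{\gamma})$, where $\gamma=4\chi/(1+\chi)^2$ and $\chi$ is the condition number of any kernel that the network can realize. This exponent is optimal. For generic targets it improves to $1$, so that all critical points are within a constant factor of the global minimum. Both statements fail for general $C^\infty$ feature maps, and tanh networks without biases exhibit arbitrarily small exponents. We also give a finite-width version, and explicit bounds for hat and sigmoidal activations.
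\end{abstract}

\section{Introduction}

\subsection{Literature review}

Least-squares training of a network with a linear output layer is a separable problem. Given a target $y\in\R^n$ and a feature matrix $X(\theta)\in\R^{n\times p}$, the best output weights solve a linear system. The variable projection method of Golub and Pereyra \cite{GP} eliminates them and optimizes over $\theta$ alone. It has been adapted to modern architectures in \cite{Newman,Galashov}.

The reduced loss is discontinuous where $X$ changes rank. To handle this, Dus \cite[Section 5]{Dus} replaces the orthogonal projector by $\pi_\varepsilon(X)=X(X^\top X+\varepsilon I_p)^{-1}X^\top$ and studies the loss
\begin{equation}\label{eq:loss}
\frac12\|(I_n-\pi_\varepsilon(X))y\|^2=\frac12\,y^\top(I_n+tK)^{-2}y,
\qquad K=\frac1pXX^\top,\quad t=\frac p\varepsilon .
\end{equation}
The algorithms of that paper minimize the same quantity. The analysis there finds no spurious minima when $\pi_\varepsilon(X)$ varies freely, and transfers this to networks for which $\theta\mapsto X(\theta)$ is a submersion. It closes by observing that a constrained architecture, for instance one that is too narrow, may create spurious minima. For a shallow network with more samples than weights per neuron, the submersion property fails at every width. This suggests a question: \emph{does width remove the spurious minima of \eqref{eq:loss}, and if not, how bad are those that remain?}

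For the related losses in the literature, convexity settles the matter. The penalized value $\min_\alpha\|y-X\alpha\|^2+\varepsilon\|\alpha\|^2$ equals $y^\top(I_n+tK)^{-1}y$, which is convex in $K$. This fact underlies multiple kernel learning \cite{Lanckriet} and the mean-field analyses of VarPro by Takakura and Suzuki \cite{TS}, Wang, Mousavi-Hosseini and Chizat \cite{WMC}, and Barboni, Peyr\'e and Vialard \cite{BPV}. Together with \cite{Dus}, these are the works closest to ours. Joint training of both layers is also convex in the distribution of the neurons \cite{CB,PPP}. Its spurious minima at large width \cite{DLS,Zimmermann} are therefore local only with respect to small displacements of the weights.

The square of the resolvent in \eqref{eq:loss} is neither convex nor monotone in $K$, so those arguments do not apply. We know of no earlier result on its infinite-width landscape. In that limit $K$ ranges over a compact convex set, and the smallest possible residual $\|(I_n+tK)^{-1}y\|$ is of order $1/t$. We prove the following as $t\to\infty$.
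\begin{itemize}
\item For a tame (o-minimal) feature map, all critical points have residual $O(t^{-\gamma})$. Here $\gamma=4\chi/(1+\chi)^2$, and $\chi$ is the condition number of any realizable kernel. For targets outside a set of positive codimension, all have residual $O(1/t)$ (Theorem \ref{th:main}).
\item The exponent $\gamma$ is optimal for every $\chi$ (Corollary \ref{cor:sharp}). For every $N$, tanh networks without biases can have local minima with residual of order $t^{-1/(2N)}$ (Corollary \ref{cor:tanh}).
\item Tameness cannot be replaced by smoothness. For some $C^\infty$ feature maps and an open set of targets, local minima with nearly maximal loss exist for all large $t$ (Theorem \ref{th:comb}).
\end{itemize}
These local minima persist in wide finite networks, where they withstand the arbitrary replacement of a positive fraction of the neurons.

Section \ref{sec:setting} sets up the infinite-width problem. Section \ref{sec:global} proves the upper bounds, including a version for each fixed width $p\ge n$. Section \ref{sec:traps} constructs the spurious minima. Section \ref{sec:shallow} treats shallow networks with hat or sigmoidal activation and unconstrained weights and biases, for which the bounds are explicit.

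\section{The Regularized Projector at Infinite Width}\label{sec:setting}

\subsection{Problem Formulation}

Let $\varphi:W\to\R^n$ be a bounded feature map. The basic example is $\varphi(w,b)=(\sigma(w\cdot x_i+b))_{i\le n}$. A feature may also be the output of a deep subnetwork with its own weights, or the image of a neuron under the differential and boundary operators of a physics-informed network. The closure $\D$ of $\varphi(W)$ is called the \textbf{dictionary}. A network of width $p$ is a matrix $X$ with columns $\phi_1,\dots,\phi_p\in\D$. As $p\to\infty$, the kernels $XX^\top/p$ become dense in the compact convex set
\[
\K=\K(\D):=\conv\{\phi\phi^\top:\phi\in\D\}.
\]

\begin{assumption}[Spanning]\label{as:span}
The dictionary spans $\R^n$.
\end{assumption}

We make this assumption throughout. It loses nothing, since the component of $y$ orthogonal to $\D$ only adds a constant to \eqref{eq:loss}. Fix any positive definite $\bar K\in\K$, with extreme eigenvalues $\lambda_-\le\lambda_+$, and set
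\begin{equation}\label{eq:constants}
\chi=\frac{\lambda_+}{\lambda_-},\qquad \gamma=\frac{4\chi}{(1+\chi)^2},\qquad \tau=\frac4{\lambda_-+\lambda_+}.
\end{equation}
For $t>0$, $y\neq0$ and $K\in\K$, we write
\[
R=(I+tK)^{-1},\qquad r=Ry,\qquad s=R^2y,\qquad f_t(K)=\tfrac12\|r\|^2.
\]
Thus $r$ is the residual. We also use
\[
m_k=y^\top R^ky,\qquad q=\frac{m_3}{m_2}\in(0,1],\qquad h(\phi)=(r^\top\phi)(s^\top\phi),\qquad \nu=r^\top Ks .
\]
Since $tKR=I-R$, we have
\begin{equation}\label{eq:nu}
t\nu=m_2-m_3=(1-q)\|r\|^2 .
\end{equation}
Jensen's inequality in an eigenbasis of $K$ gives
\begin{equation}\label{eq:jensen}
\|r\|\ge\frac{\|y\|}{1+t\,y^\top Ky/\|y\|^2},
\end{equation}
whereas $\bar K$ achieves $\|r\|\le\|y\|/(1+t\lambda_-)$. The optimal residual is therefore of exact order $1/t$.

\subsection{Critical Points and Traps}

From $dR=-R\,d(tK)\,R$ we obtain, for symmetric $H$,
\begin{equation}\label{eq:diff}
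Df_t(K)[H]=-t\,r^\top Hs,\qquad \partial_tf_t=-\nu,\qquad \nabla_yf_t=s .
\end{equation}

\begin{definition}[Critical Points and Traps]
A kernel $K\in\K$ is \textbf{critical} if $Df_t(K)[K'-K]\ge0$ for all $K'\in\K$. By \eqref{eq:diff}, this means that
\begin{equation}\label{eq:crit}
h(\phi)\le\nu\qquad\text{for all }\phi\in\D .
\end{equation}
A \textbf{trap} is a nonempty compact set $\mathcal S\subset\K$ such that $f_t$ is constant on $\mathcal S$ and strictly larger on the rest of a neighborhood of $\mathcal S$ in $\K$. A network of width $p$ is \textbf{swap-stable} if no replacement of one column by an element of $\D$ lowers \eqref{eq:loss}.
\end{definition}

Critical kernels are the stopping points of the conditional gradient method, which inserts one optimal neuron at a time \cite{Bach}. Traps are set-wise strict local minima, a notion taken from \cite{LDS}, and their points are critical. Both notions have a meaning for finite networks.

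\begin{proposition}[Link with Finite Networks]\label{prop:link}
Fix $t$, let $\varepsilon=p/t$, and let $p\to\infty$.
\begin{enumerate}
\item Every limit point of kernels of swap-stable networks is critical.
\item Let $\mathcal S$ be a trap. There are $\eta>0$ and networks $X_p$ whose kernels approach $\mathcal S$, with the following property for large $p$. The loss of $X_p$ cannot be lowered by replacing up to $\eta p$ columns arbitrarily and moving each of the others by at most $\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The number $\nu$ is the mean of the $h(\phi_j)$, so some column has $h(\phi_j)\le\nu$. Replacing it by $\phi$ changes the loss by $-\frac tp(h(\phi)-h(\phi_j))+O(p^{-2})$. Swap-stability gives $h\le\nu+O(1/p)$ on $\D$, which proves the first claim.

For the second, take a compact neighborhood of $\mathcal S$ as in the definition, and let $X_p$ minimize the loss among the networks whose kernel lies in it. Some kernels of width $p$ converge to a point of $\mathcal S$. Hence the loss of $X_p$ tends to $f_t(\mathcal S)$, and its kernel approaches $\mathcal S$. The allowed modifications move the kernel by $O(\eta)$, so for small $\eta$ it stays in the neighborhood.
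\end{proof}

\section{Global Convergence Analysis}\label{sec:global}

\subsection{An Inequality at Critical Points}

By \eqref{eq:nu} and \eqref{eq:diff}, $1-q$ is the rate at which $\log\|r\|$ decreases with $\log t$ when $K$ is frozen. Criticality bounds this rate from below. The computation is a perturbed form of the Wielandt inequality \cite[Section 7.4]{HJ}, and $1/\gamma$ is the Kantorovich constant of $\bar K$.

\begin{lemma}[Rate at a Critical Point]\label{lem:angle}
Every critical point of $f_t$ satisfies $1-q\ge\gamma t/(t+\tau)$.
\end{lemma}

\begin{proof}
Let $c=(\chi-1)/(\chi+1)$, so that $\gamma=1-c^2$ and $\|\frac\tau2\bar K-I\|=c$. Since $0\prec R\preceq I$, we have $\|s\|^2=m_4\le m_3=qm_2$. Criticality then gives
\[
\frac{(1-q)m_2}{t}=\nu\ge r^\top\bar Ks\ge\frac2\tau\big(r^\top s-c\|r\|\|s\|\big)\ge\frac{2m_2}\tau\big(q-c\sqrt q\big)\ge\frac{m_2}\tau(q-c^2).
\]
As $q-c^2=\gamma-(1-q)$, this is the claim.
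\end{proof}

A first consequence concerns the geometric annealing of the ridge parameter, which is used in one of the experiments of \cite{Dus}. It requires no regularity of the dictionary.

\begin{proposition}[Annealing]\label{prop:anneal}
Let $t_{k+1}=\rho t_k$ with $\rho>1$. Suppose that each $K_k$ is critical for $f_{t_k}$ and that $f_{t_{k+1}}(K_{k+1})\le f_{t_{k+1}}(K_k)$. Then
\[
f_{t_{k+1}}(K_{k+1})\le\Big(1-(1-\rho^{-2})\frac{\gamma t_k}{t_k+\tau}\Big)f_{t_k}(K_k).
\]
\end{proposition}

\begin{proof}
At $(t,K)=(t_k,K_k)$, put $P=I-R$. Then $(I+\rho tK)^{-1}y=(I+(\rho-1)P)^{-1}r$. By convexity, $(1+(\rho-1)\lambda)^{-2}\le1-(1-\rho^{-2})\lambda$ for $\lambda\in[0,1]$. Since $r^\top Pr=(1-q)\|r\|^2$, Lemma \ref{lem:angle} concludes.
\end{proof}

\subsection{When the Feature Map Is Tame}

Proposition \ref{prop:anneal} does not control all critical points, because new ones may appear as $t$ grows. Tameness prevents this from going on forever.

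\begin{assumption}[Tameness]\label{as:tame}
The dictionary is definable in an o-minimal expansion of the real field.
\end{assumption}

The structure $\R_{\mathrm{an},\exp}$ is o-minimal \cite{DM}. The assumption therefore holds for analytic feature maps on compact boxes. It also holds, on any semialgebraic parameter set, for bounded features built from ReLU, hat, tanh, logistic or softplus units and their derivatives. We use the following standard facts \cite[Chapters 1, 3, 4, 6 and 7]{vdD}.
\begin{enumerate}
\item[(F1)] First-order formulas in definable sets describe definable sets. A definable family of nonempty sets has a definable selection.
\item[(F2)] A definable subset of $\R^k$ is Borel. It is Lebesgue-null if and only if its dimension is less than $k$, which for $k=1$ means that it is finite. A definable map on an open set is $C^1$ on an open definable subset of full measure.
\item[(F3)] A definable function of one variable is eventually monotone.
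\item[(F4)] In a definable family of subsets of $\R$, the number of connected components is bounded.
\end{enumerate}

\begin{theorem}[Landscape at Infinite Width]\label{th:main}
Under Assumptions \ref{as:span} and \ref{as:tame}, let $V(t,y)$ be the largest value of $\|r\|$ over the critical points of $f_t$.
\begin{enumerate}
\item For every $y\ne0$ there is $T$ such that
\[
V(t,y)\le\Big(\frac{T+\tau}{t+\tau}\Big)^{\gamma}\|y\|\qquad\text{for all }t\ge T.
\]
\item For every $y$ outside a definable set of dimension less than $n$, $V(t,y)=O(1/t)$. For these targets, the ratio of the largest critical value of $f_t$ to its minimum stays bounded as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We differentiate the loss along a definable family of critical points, as in proofs of the definable Sard theorem (see \cite{BDLS}).

\paragraph{Step 1: Differential identities.}
The set $\K$ is definable by Carath\'eodory's theorem. For each $(t,y)$, the critical points form a nonempty compact set. By (F1) there is a definable map $K(t,y)$ selecting one with $\|r\|=V(t,y)$.

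Suppose that this map is differentiable in one of its variables at some point, with derivative $\dot K$. It takes values in $\K$ for increments of both signs, so criticality gives $Df_t(K)[\pm\dot K]\ge0$. The motion of $K$ thus contributes nothing to the derivative of $V^2/2$. By \eqref{eq:nu} and \eqref{eq:diff},
\begin{equation}\label{eq:envelope}
t\,\partial_tV=-(1-q)V,\qquad \nabla_yV=s/V,
\end{equation}
wherever $K$ is differentiable in the corresponding variables.

\paragraph{Step 2: Arbitrary targets.}
Fix $y$. By (F2), $K(\cdot,y)$ is $C^1$ on a half-line $[T,\infty)$. There \eqref{eq:envelope} and Lemma \ref{lem:angle} give $\partial_t\log V\le-\gamma/(t+\tau)$. Integrating and using $V(T,y)\le\|y\|$ proves the first claim. The remaining steps use only definability, \eqref{eq:envelope}, and the fact that $V(t,y)\to0$ for every $y$.

\paragraph{Step 3: The gradient in $y$ is small on average.}
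Let $U$ be an open definable set of full measure on which $K$ is $C^1$ in $(t,y)$. Since $q=r^\top s/V^2\le\|s\|/V$, the identities \eqref{eq:envelope} imply
\begin{equation}\label{eq:HJ}
\partial_t\log(tV)=\frac qt\le\frac{\|\nabla_yV\|}t\qquad\text{on }U.
\end{equation}
For $\eta>0$, let $U_{t,\eta}=\{y:(t,y)\in U,\ V(t,y)<\eta\}$. On a line parallel to the $i$th axis, the part of $U_{t,\eta}$ where $\partial_{y_i}V\ne0$ is a union of open intervals. By (F4), their number is bounded independently of $t$, $\eta$ and the line. On each of them $V$ is monotone with values in $(0,\eta)$. Hence there is $C$ such that, for every unit coordinate cube $\mathcal Q$ and all $t,\eta>0$,
\begin{equation}\label{eq:BV}
\int_{\mathcal Q\cap U_{t,\eta}}\|\nabla_yV\|\,dy\le C\eta .
\end{equation}

\paragraph{Step 4: Generic targets.}
For almost every $y$, the set $\{t:(t,y)\notin U\}$ is null, hence finite. For such $y$, the limit $g(y)=\lim_{t\to\infty}\|\nabla_yV\|\in[0,\infty]$ exists by (F3). Since $V\to0$, Fatou's lemma and \eqref{eq:BV} give $\int_{\mathcal Q}g\le C\eta$ for every $\eta$. So $g=0$ almost everywhere. By \eqref{eq:HJ}, almost every $y$ then belongs to $U_{t,t^{-1/2}}$ for all large $t$.

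Now take $\eta=t^{-1/2}$ in \eqref{eq:BV} and integrate against $dt/t$ on $[1,\infty)$. By Tonelli's theorem, $\|\nabla_yV\|/t$ is integrable near $t=\infty$ for almost every $y$. By \eqref{eq:HJ}, $tV$ is then bounded. The set of targets for which $tV$ is unbounded is definable and null, so its dimension is less than $n$.
\end{proof}

\subsection{Networks of Fixed Width}

The same method applies when $p$ is fixed and $\varepsilon\to0$. One neuron is then a large perturbation of $tK$, and a direct argument replaces Lemma \ref{lem:angle}.

\begin{theorem}[Landscape at Finite Width]\label{th:finite}
Under Assumptions \ref{as:span} and \ref{as:tame}, fix $p\ge n$. For every $y$, the largest residual of a swap-stable network tends to $0$ with $\varepsilon$. It is $O(\varepsilon)$ for every $y$ outside a definable set of dimension less than $n$.
\end{theorem}

\begin{proof}
Swap-stable networks form a nonempty compact set. Select definably one with the largest residual norm, again denoted by $V(t,y)$. Each column moves inside $\D$, and it minimizes the smooth function \eqref{eq:loss} over $\D$ when the others are fixed. Its motion therefore contributes nothing to the derivative of the loss, and \eqref{eq:envelope} holds. By Steps 3 and 4 above, it suffices to prove that $V\to0$.

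Fix $y$. The function $V$ is eventually nonincreasing. Suppose that its limit is positive. Since $t\partial_tV^2=-2(m_2-m_3)$, there is a sequence $t\to\infty$ along which $m_2-m_3\to0$ and $R\to R_\infty$. Then $y^\top R_\infty^2(I-R_\infty)y=0$, so $R_\infty(I-R_\infty)y=0$. Consequently
\[
r\to r_\infty\ne0,\qquad R_\infty r_\infty=r_\infty,\qquad m_1-m_2\to0 .
\]

\paragraph{1. Removing a neuron.}
Put $\psi_j=\phi_j/\sqrt\varepsilon$ and $\ell_j=\psi_j^\top R\psi_j$. We have $\sum_j\ell_j=\operatorname{tr}(I-R)\le n-1+o(1)$, so eventually some $j$ has $\ell_j\le1-\frac1{2n}$. Deleting this column changes $R$ into
\[
R'=R+\frac{R\psi_j\psi_j^\top R}{1-\ell_j}.
\]
Here $\|R\psi_j\|^2\le\ell_j\le1$ and $(\psi_j^\top r)^2\le t\,r^\top Kr=m_1-m_2\to0$. Hence $r':=R'y\to r_\infty$. Since $R\preceq R'\preceq I$, also $s':=R'r'\to r_\infty$.

\paragraph{2. Inserting a neuron.}
Choose $\phi\in\D$ with $\phi^\top r_\infty\ne0$, and let $\Lambda=\varepsilon+\phi^\top R'\phi$. Inserting $\phi$ gives the residual $r''=r'-R'\phi\,(\phi^\top r')/\Lambda$. As $\|R'\phi\|^2\le\Lambda$,
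\[
\|r''\|^2\le\|r'\|^2-\frac{(\phi^\top r')(2\phi^\top s'-\phi^\top r')}{\Lambda}.
\]
The numerator tends to $(\phi^\top r_\infty)^2>0$, and $\Lambda\le\varepsilon+\|\phi\|^2$. Thus $\|r''\|<\|r\|$ eventually, which contradicts swap-stability.
\end{proof}

\begin{remark}
The condition $p\ge n$ cannot be weakened in general, as the dictionary formed by a basis of $\R^n$ shows.
\end{remark}

\section{Spurious Minima at Infinite Width}\label{sec:traps}

\subsection{A Criterion for Traps}

All our examples are obtained by minimizing over a part of the dictionary.

\begin{lemma}[Trap Criterion]\label{lem:trap}
Let $\D_0\subset\D$ be compact and nonempty, and let $\mathcal S$ be the set of minimizers of $f_t$ on $\K(\D_0)$. At $K^*\in\mathcal S$, let $A=\{\phi\in\D_0:h(\phi)=\nu\}$. Suppose that at each $K^*\in\mathcal S$ there is $c>0$ with
\[
\nu-h(\phi)\ge c\,\dist(\phi,A)\qquad\text{for all }\phi\in\D\setminus\D_0 .
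\]
Then $\mathcal S$ is a trap in $\K(\D)$.
\end{lemma}

\begin{proof}
Fix $K^*\in\mathcal S$, and evaluate $r,s,h,\nu$ there. On $\D_0$ we have $h\le\nu$. Since $\nu$ is an average of values of $h$ on $\D_0$, the compact set $A$ is nonempty.

Let $K=\sum_j\mu_j\phi_j\phi_j^\top\in\K(\D)$ be a convex combination. Replacing each $\phi_j\notin\D_0$ by a nearest point of $A$ gives $K_0\in\K(\D_0)$. With $\Delta=\sum_{\phi_j\notin\D_0}\mu_j\dist(\phi_j,A)$, we have
\[
\|K-K_0\|\le C\Delta,\qquad c\Delta\le r^\top(K_0-K)s\le r^\top(K^*-K)s .
\]
So $K_0\to K^*$ when $K\to K^*$. By \eqref{eq:diff}, the continuity of $Df_t$ and the mean value theorem, for $K$ close to $K^*$,
\[
f_t(K)\ge f_t(K_0)+\tfrac12tc\Delta\ge f_t(K^*).
\]
If $f_t(K)=f_t(K^*)$, then $\Delta=0$ and $K=K_0\in\mathcal S$.
\end{proof}

\subsection{Slow Traps Near a Rank-Deficient Point}

Suppose that the target is a limit of combinations of $N$ neurons collapsing to one point. Shrinking the cluster improves its span but makes it worse conditioned. The next theorem shows that the balance between these two effects can be stable against the insertion of any other neuron.

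\begin{theorem}[Slow Traps]\label{th:slow}
Let $1\le N<n$, $a>0$, $\beta=1/(2a+2N-1)$ and $Z\in(0,\infty]$. Let $\varphi:[0,Z]\to\R^n$ be continuous. Suppose that its coordinates in an orthonormal basis $(e_k)$ satisfy:
\begin{enumerate}
\item $\varphi_k(z)=(c_k+o(1))z^{a+k-1}$ as $z\to0$, with $c_k>0$, for $1\le k\le n$;
\item $0<\varphi_{N+1}\le\kappa\varphi_N$ on $(0,Z]$, where $0<\kappa<\sqrt{\beta/(1-\beta)}$.
\end{enumerate}
Let $y=e_N$. Then there is $c>0$ such that, for all large $t$, $f_t$ has a trap on which $\|r\|=(c+o(1))\,t^{-\beta}$.
\end{theorem}

\begin{proof}
Let $\delta=t^{-\beta}$ and $\D_0=\varphi([0,L\delta])$, where $L\ge1$ is a constant chosen in Step 3. The elements of $\K(\D_0)$ are the matrices $K=\int\varphi(\delta\xi)\varphi(\delta\xi)^\top d\mu(\xi)$, with $\mu$ a probability measure on $[0,L]$. Write $d\tilde\mu=\xi^{2a}d\mu$, and call $\mu$ nondegenerate if $\tilde\mu$ has at least $N$ support points.

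\paragraph{Step 1: Rescaling.}
We use a diagonal scaling, as in the study of flat limits of kernel matrices \cite{BU}. With $D=\diag(\delta^{k-N-1/2})_{k\le n}$, we have $tK=DMD$, where, uniformly in $\mu$,
\[
M_{kl}=c_kc_l\int\xi^{k+l-2}\,d\tilde\mu+o(1).
\]
Define $u,v\in\R^n$ by
\[
(r_k,s_k)=(\delta^{N+1-k}u_k,\ \delta^{N+2-k}v_k)\quad(k\le N),\qquad (r_k,s_k)=\delta^{k-N}(u_k,v_k)\quad(k>N).
\]
The equations $(I+tK)r=y$ and $(I+tK)s=r$ become
\begin{align*}
\sum_{l\le N}M_{kl}u_l&=\mathbf 1_{k=N}+O(\delta\|u\|),&
\sum_{l\le N+1}M_{kl}v_l&=\delta^{2(N-k)}u_k+O(\delta\|v\|)&&(k\le N),\\
u_k+\sum_{l\le N}M_{kl}u_l&=O(\delta\|u\|),&
v_k&=u_k+O(\delta\|v\|)&&(k>N).
\end{align*}
Let $\delta\to0$ along a sequence, with measures converging weakly to $\mu$. If $\mu$ is nondegenerate, the leading $N\times N$ block of $\lim M$ is invertible. Both limit systems are then block triangular and invertible. So $(u,v)$ tends to a limit $(u^\mu,v^\mu)$, which depends continuously on $\mu$, and
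\[
v^\mu_{N+1}=u^\mu_{N+1},\qquad \|r\|^2/\delta^2\to J(\mu):=(u^\mu_N)^2+(u^\mu_{N+1})^2 .
\]
If $\mu$ is degenerate, some polynomial $\sum_{k\le N}b_kc_k\xi^{k-1}$ with $b_N=1$ vanishes on the support of $\tilde\mu$. The vector $x=\sum_{k\le N}\delta^{N-k}b_ke_k$ then satisfies $x^\top(I+tK)x=o(1/\delta)$. Since
\[
1=(x^\top y)^2\le x^\top(I+tK)x\cdot y^\top Ry
\]
and $y^\top Ry\le\|r\|$, we get $\|r\|/\delta\to\infty$. We set $J(\mu)=\infty$ in this case.

It follows that every weak limit of measures minimizing $f_t$ on $\K(\D_0)$ minimizes $J$ among probability measures on $[0,L]$. Moreover, the minimum of $\|r\|^2/\delta^2$ tends to $\min J$.

\paragraph{Step 2: The limit problem.}
Let $\mu$ be nondegenerate, and let $Q_{N-1},Q_N$ be the monic orthogonal polynomials of $\tilde\mu$ of degrees $N-1$ and $N$. The zeros $\xi_1,\dots,\xi_N\in(0,L]$ of $Q_N$ are the nodes of the Gauss rule of $\tilde\mu$. This rule has weights $\omega_j>0$ and is exact up to degree $2N-1$ \cite[Section 3.4]{Szego}. The limit equations for $k\le N$ say that $\sum_{l\le N}c_lu_l^\mu\xi^{l-1}=Q_{N-1}/(c_N\int Q_{N-1}^2d\tilde\mu)$. Using $\int Q_{N-1}Q_N\,d\tilde\mu=0$ in the equation for $k=N+1$, we find
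\begin{equation}\label{eq:u}
u^\mu_N=\frac1{c_N^2\int Q_{N-1}^2\,d\tilde\mu}>0,\qquad u^\mu_{N+1}=-\frac{c_{N+1}}{c_N}\sum_j\xi_j<0 .
\end{equation}

A minimizer $\mu$ of $J$ is carried by its nodes, by a classical argument on moment spaces \cite{KS}. Indeed, let $H$ be the polynomial of degree at most $2N-1$ matching $\xi^{-2a}$ and its derivative at the nodes. The derivative of order $2N$ of $\xi^{-2a}$ is positive, so $\xi^{2a}H(\xi)<1$ on $[0,L]$ away from the nodes. If $\mu$ is not carried by the nodes, then
\[
\Omega:=\sum_j\omega_j\xi_j^{-2a}=\int\xi^{2a}H\,d\mu<1.
\]
The probability measure with masses $\omega_j\xi_j^{-2a}/\Omega$ at the $\xi_j$ has the same $u_{N+1}$, and its $u_N$ is multiplied by $\Omega$. This contradicts minimality.

Let $J_0$ be the value of $J$ at a fixed nondegenerate measure on $[0,1]$. By \eqref{eq:u}, every minimizer is supported in $[0,L_0]$, where $L_0=c_N\sqrt{J_0}/c_{N+1}$. It also satisfies $\int Q^2d\tilde\mu\ge c_N^{-2}J_0^{-1/2}$ for all monic $Q$ of degree $N-1$. These two conditions define a compact set of nondegenerate measures that does not depend on $L$. Hence $\|u^\mu\|+\|v^\mu\|\le C$ and $u^\mu_N\ge1/C$ at every minimizer, with $C$ independent of $L$.

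Let $L>L_0$. Dilating a minimizer by a factor $\lambda$ near $1$ multiplies $u_N^\mu$ by $\lambda^{-(2a+2N-2)}$ and $u^\mu_{N+1}$ by $\lambda$. Since $2a+2N-2=(1-\beta)/\beta$, stationarity in $\lambda$ gives $|u^\mu_{N+1}|=\sqrt{(1-\beta)/\beta}\;u^\mu_N$. By the hypothesis on $\kappa$, there is $c_0>0$, independent of $L$, such that
\begin{equation}\label{eq:signs}
u^\mu_N+\kappa u^\mu_{N+1}\ge c_0,\qquad u^\mu_{N+1}=v^\mu_{N+1}\le-c_0 .
\end{equation}

\paragraph{Step 3: The other neurons.}
Let $\bar z=\min(z,1)$. The hypotheses give $|\varphi_k|\le C\bar z^{a+k-1}$ for all $k$, and $\varphi_k\ge\bar z^{a+k-1}/C$ for $k=N,N+1$. At a minimizer of $f_t$ on $\K(\D_0)$, for small $\delta$ and $z\ge L\delta$, we obtain
\[
\frac{r^\top\varphi}{\delta\varphi_N}=u_N+u_{N+1}\frac{\varphi_{N+1}}{\varphi_N}+O(L^{-1}+\delta),\qquad
\frac{s^\top\varphi}{\delta\varphi_{N+1}}=v_{N+1}+O(L^{-1}+\delta).
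\]
By Steps 1 and 2, the implied constants do not depend on $L$, and $(u,v)$ satisfies \eqref{eq:signs} up to $o(1)$, uniformly over the minimizers. Fix $L$ large. For large $t$, the first expression is then positive and the second is negative, so $h<0$ on $\D\setminus\D_0$. Also $\nu>0$, because $\|r\|<\|y\|$ forces $Ky\ne0$. Lemma \ref{lem:trap} applies, and the theorem holds with $c=\sqrt{\min J}$.
\end{proof}

For $\chi=1$ the exponent $\gamma=1$ of Theorem \ref{th:main} is optimal by \eqref{eq:jensen}. It is optimal for all other values of $\chi$ as well.

\begin{corollary}[Optimality of the Exponent]\label{cor:sharp}
Let $\chi>1$, $\gamma=4\chi/(1+\chi)^2$, and let $\beta\in(\gamma,1)$ be rational. There are a polynomial feature map $[0,1]\to\R^2$ and a target such that $\K$ contains a matrix of condition number $\chi$, and $f_t$ has a trap with $\|r\|\asymp t^{-\beta}$ for all large $t$.
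\end{corollary}

\begin{proof}
Choose $\kappa>0$ with $\gamma<\kappa^2/(1+\kappa^2)<\beta$, and let $a=(1-\beta)/(2\beta)$. Theorem \ref{th:slow} applies with $N=1$ to $\varphi(z)=(z^a,\kappa z^{a+1})$ on $[0,1]$. This map becomes polynomial after a substitution $z=w^j$.

The polar angles of the nonzero features fill $(0,\arctan\kappa]$. Two of them therefore make an acute angle $\vartheta$ with $\sin^2\vartheta=\gamma$, that is, $\cos\vartheta=(\chi-1)/(\chi+1)$. Some element of $\K$ is proportional to the sum of the orthogonal projectors onto these two features. That sum has eigenvalues $1\pm\cos\vartheta$, whose ratio is $\chi$.
\end{proof}

\begin{corollary}[Tanh Networks]\label{cor:tanh}
Let $1\le N<n$, and let $0<x_1<\dots<x_n$ satisfy $x_n^2/x_1^2<1+2/\sqrt{2N-1}$. Consider the features $(\tanh(wx_i))_{i\le n}$ with $|w|\le B$, for any $B\in(0,\infty]$. There is a target, sampled from an odd polynomial of degree $2N-1$, for which $f_t$ has a trap with $\|r\|\asymp t^{-1/(2N)}$ for all large $t$.
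\end{corollary}

\begin{proof}
Opposite weights give the same kernel, so we take $w\ge0$ and $z=w^2$. Let $x=(x_i)_i$ and $T=\diag(x_i^2)$. Let $(e_k)$ be the Gram--Schmidt orthonormalization of $x,-Tx,T^2x,\dots$. Then $e_N$ is sampled from an odd polynomial of degree $2N-1$. The odd Taylor coefficients of $\tanh$ are nonzero and alternate in sign, so the first hypothesis of Theorem \ref{th:slow} holds with $a=1/2$. Thus $\beta=1/(2N)$.

In the basis $(e_k)$ the matrix $T$ is tridiagonal. Its off-diagonal entries $-b_k$ satisfy $0<b_k\le(x_n^2-x_1^2)/2$, because this bound is the distance in operator norm from $T$ to the multiples of $I$. For $\alpha>0$, let $g=(T+\alpha I)^{-1}x$, with coordinates $g_k$ in this basis. Then $g_1>0$. Let $T_k\succeq x_1^2I$ be the principal block of $T$ with indices greater than $k$. The last $n-k$ rows of $(T+\alpha I)g=\|x\|e_1$ give
\[
g_{k+1}=b_k\,\big[(T_k+\alpha I)^{-1}\big]_{11}\,g_k .
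\]
Hence $0<g_{k+1}\le\kappa g_k$ for all $k<n$, where $\kappa=(x_n^2-x_1^2)/(2x_1^2)<1/\sqrt{2N-1}=\sqrt{\beta/(1-\beta)}$. Every feature with $w\in(0,\infty]$ is a positive mixture of such vectors $g$, since
\[
\tanh(wx_i)=\frac2w\sum_{j\ge0}\frac{x_i}{x_i^2+\pi^2(j+\frac12)^2/w^2},\qquad 1=\frac2\pi\int_0^\infty\frac{x_i\,d\omega}{x_i^2+\omega^2}.
\]
This proves the second hypothesis.
\end{proof}

\subsection{When the Feature Map Is Only Smooth}

Without Assumption \ref{as:tame}, a new trap can appear at every scale of $t$.

\begin{theorem}[Failure Without Tameness]\label{th:comb}
For every $\eta\in(0,1)$, there are a $C^\infty$ feature map $[0,1]\to\R^3$ satisfying Assumption \ref{as:span} and a nonempty open set of targets with the following property. For each of these targets and all large $t$, $f_t$ has a trap on which $\|r\|\ge(1-\eta)\|y\|$.
\end{theorem}

\begin{proof}
Consider the targets with $y_3>(1-\eta)\|y\|$ and $50\alpha y_3<y_2<75\alpha y_3$. They form an open set, which is nonempty if $\alpha>0$ is small. Let $g=12(e_2-\alpha e_3)$.

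\paragraph{Step 1: The dictionary.}
Let $\D$ be the comb formed by the stem $\{e_1+\lambda g:0\le\lambda\le1\}$ and the teeth $\{e_1+2^{-k}(g+\zeta e_2):|\zeta|\le1\}$, $k\ge0$. It spans $\R^3$. To parametrize it, traverse the $k$th tooth and the piece of stem leading to the next one in a time proportional to $(k+1)^{-2}$, with all derivatives vanishing at the corners. The $j$th derivative on this piece is $O(2^{-k}(k+1)^{2j})$, so the curve is $C^\infty$ up to its endpoint $e_1$.

\paragraph{Step 2: The restricted problem.}
For large $t$, choose $\delta=2^{-k}$ with $9\le t\delta^2<36$, and let $\D_0=\{e_1+\delta(g\pm e_2)\}$. The elements of $\K(\D_0)$ are
\[
K=\bar\phi\bar\phi^\top+(1-b^2)\delta^2e_2e_2^\top,\qquad \bar\phi=e_1+\delta(g+be_2),\qquad |b|\le1 .
\]
Let $\rho=1/(1+t\delta^2(1-b^2))$. The Sherman--Morrison formula gives $R=\diag(0,\rho,1)+O(\delta)$ and $R\bar\phi=O(\delta^2)$. Therefore $\|r\|^2=\rho^2y_2^2+y_3^2+O(\delta)$, which exceeds $y_3^2$ for large $t$. The same formula shows that minimizers have $b=o(1)$, and hence $1/37\le\rho\le1/10+o(1)$.

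\paragraph{Step 3: The other neurons.}
Each $\phi\in\D$ can be written as $e_1+\lambda\delta(g+\zeta e_2)$ with $\lambda\ge0$, where either $\zeta=0$, or $\lambda\in2^{\mathbb Z}$ and $|\zeta|\le1$. Both $r^\top\bar\phi$ and $s^\top\bar\phi$ are $O(\delta^2)$. So, at a minimizer and uniformly in $\phi$,
\[
\frac{r^\top\phi}{\delta\rho y_2}=\lambda\zeta+G_1(\lambda-1)+o(1+\lambda),\qquad
\frac{s^\top\phi}{\delta\rho^2y_2}=\lambda\zeta-G_2(\lambda-1)+o(1+\lambda),
\]
where
\[
G_1=12\Big(1-\frac{\alpha y_3}{\rho y_2}\Big)\ge12\cdot\frac{13}{50}>3,\qquad G_2=12\Big(\frac{\alpha y_3}{\rho^2y_2}-1\Big)\ge4-o(1).
\]
Both points of $\D_0$ carry positive weight, so $h=\nu$ at both, and $\nu=(\rho^3y_2^2+o(1))\delta^2$. There are three cases.
\begin{itemize}
\item If $|\lambda-1|\ge1/2$, then $|\lambda\zeta|\le2|\lambda-1|$. The two factors of $h$ have opposite signs, so $h<0$.
\item On the stem with $|\lambda-1|<1/2$, we have $h\le o(\delta^2)\le\nu/2$.
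\item On the tooth $\lambda=1$, $h$ is quadratic in $\zeta$, so $\nu-h=\delta^2r_2s_2(1-\zeta^2)$, with $r_2s_2>0$.
\end{itemize}
Lemma \ref{lem:trap} applies with $A=\D_0$.
\end{proof}

\begin{remark}
This curve is the feature map of a shallow network with a $C^\infty$ activation. Take $\varphi(w)=(\sigma(w),\sigma(3w),\sigma(9w))$ for $w\in[1,2]$, and prescribe $\sigma$ on the three disjoint intervals involved.
\end{remark}

\section{Applications to Shallow Networks}\label{sec:shallow}

We now take $\varphi(w,b)=(\sigma(w\cdot x_i+b))_{i\le n}$, with $(w,b)$ ranging over all of $\R^{d+1}$. We consider the hat $\sigma(u)=\max(0,1-|u|)$, and sigmoids, by which we mean continuous nondecreasing functions with limits $\pm1$ at $\pm\infty$. The experiments of \cite{Dus} use a smoothed hat and tanh. In this section $(e_i)$ is the standard basis of $\R^n$.

\subsection{Explicit Bounds}

For these networks the rate $1/t$ holds for every target, with a constant that does not depend on the spacing of the samples.

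\begin{theorem}[Hat and Sigmoidal Activations]\label{th:explicit}
For every $t>0$, every critical point satisfies $\|r\|\le\|y\|/(1+\Gamma t)$ in each of the following cases.
\begin{enumerate}
\item The activation is the hat, the samples are distinct, and $\Gamma=1/n$.
\item The activation is a sigmoid, $n>d\ge2$, any $d+1$ samples are affinely independent, and $\Gamma=\min(1,(d-1)^2/n)$.
\end{enumerate}
The first bound is attained for $d=1$. The second fails for some data if $\Gamma$ is replaced by any number larger than $\min(1,(d+1)^2/n)$.
\end{theorem}

\begin{proof}
It suffices to show that $\Gamma\,r^\top s\le\nu$. Indeed, \eqref{eq:nu} then gives $q\le1/(1+\Gamma t)$, and H\"older's inequality $m_2^3\le m_0m_3^2$ gives $\|r\|\le q\|y\|$.

\paragraph{1. The hat.}
A narrow hat isolates any sample, so $e_i\in\D$. By \eqref{eq:crit}, $r_is_i\le\nu$ for all $i$, and hence $r^\top s\le n\nu$.

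\paragraph{2. Sigmoids.}
Let $k=d-1$, let $S$ be a set of $k$ indices, and let $\zeta\in[-1,1]^n$ be supported in $S$. We claim that $h(\zeta)\le\nu$, although $\zeta$ need not belong to $\D$.

Let $\ell$ be a nonzero affine function. It vanishes at no more than $d$ samples, and these are affinely independent. Let $M\to\infty$ in $\sigma(M\ell+\ell')$, with $\ell'$ an arbitrary affine function. This shows that $\D$ contains every vector of $[-1,1]^n$ that equals $\operatorname{sign}\ell(x_i)$ wherever $\ell(x_i)\ne0$.

The affine functions vanishing on the samples indexed by $S$ form a plane. In this plane, rotate $\ell$ to $-\ell$, starting from a function that vanishes at no other sample. The signs outside $S$ flip one at a time. Interpolating linearly at each flip gives a continuous path of vectors $\psi$ that vanish on $S$ and satisfy $\psi\pm\zeta\in\D$. Its endpoints are opposite, so $r^\top\psi=0$ at some point of the path. There $h(\psi)=0$, and since $h$ is a quadratic form,
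\[
2h(\zeta)=h(\psi+\zeta)+h(\psi-\zeta)\le2\nu .
\]

Put $a_i=\sqrt{\max(r_is_i,0)}$, and order the indices so that $a_1\ge\dots\ge a_n$. Take $\zeta_i=\operatorname{sign}r_i$ if $i\le k$ and $a_i>0$, and $\zeta_i=0$ otherwise. The claim and the Cauchy--Schwarz inequality give $a_1+\dots+a_k\le\sqrt\nu$. Therefore
\[
r^\top s\le\sum_ia_i^2\le\big(\sqrt\nu-(k-1)a_k\big)^2+(n-1)a_k^2\le\nu\max(1,n/k^2).
\]
The last step uses convexity in $a_k\in[0,\sqrt\nu/k]$.

\paragraph{3. Sharpness.}
Take $x_i=(i,i^2,\dots,i^d)$ and $y_i=(-1)^i$. For the hat with $d=1$, a feature is an average of indicators of blocks of consecutive indices. Hence $|y^\top\phi|\le1$, and \eqref{eq:jensen} matches the upper bound. For a sigmoid, a feature is an average of vectors in $\{\pm1\}^n$ obtained by thresholding a polynomial of degree at most $d$ in $i$. Each has at most $d$ sign changes, so $|y^\top\phi|\le d+1$. We conclude by applying \eqref{eq:jensen} to this target and to $y=e_1$.
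\end{proof}

\subsection{A Spurious Minimum with Three Samples}

Critical points need not be optimal even under Theorem \ref{th:explicit}. In the next example, the trap is the network that places one narrow hat on each sample.

\begin{proposition}[A Trap for the Hat Activation]
Let $\sigma$ be the hat, $(x_1,x_2,x_3)=(-1,0,1)$ and $y=(27,-8,216)$. For every $t\ge203$, $f_t$ has a strict local minimum on $\K$ that is not global.
\end{proposition}

\begin{proof}
Let $\D_0=\{e_1,e_2,e_3\}$. For $K=\diag(\mu_i)$, the function $\|r\|^2=\sum_iy_i^2/(1+t\mu_i)^2$ is strictly convex. Its minimum on the simplex is at $(1+t\mu_i)_i=\frac{t+3}{49}(9,4,36)$. There $\|r\|=343/(t+3)$ and $h=\nu H$, with $\nu>0$ and
\[
H(\phi)=(3\phi_1-2\phi_2+6\phi_3)\Big(\frac{\phi_1}3-\frac{\phi_2}2+\frac{\phi_3}6\Big).
\]
Here subscripts denote coordinates. The hat is concave on $[-1,1]$, so each $\phi\in\D\subset[0,1]^3$ satisfies $\phi_1\phi_3=0$ or $\phi_1+\phi_3\le2\phi_2$.

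If $\phi_3=0$, then $H\le(\phi_1-\phi_2)^2$, so $1-H\ge1-|\phi_1-\phi_2|\ge\dist(\phi,\D_0)$. The case $\phi_1=0$ is the same.

Now consider the part of the cube where $\phi_1+\phi_3\le2\phi_2$. The function $H$ is convex in each variable separately. For $\phi_2=(\phi_1+\phi_3)/2$, it equals $(2\phi_1+5\phi_3)(\phi_1-\phi_3)/12\le7/12$. For $\phi_2=1$, its values $1,-\frac16,-\frac43,0$ at the four corners give $H\le(1-\phi_1)(1-\phi_3)$. So $H<1$ on this part except at $e_2$, where $\nabla H=(-\frac{13}6,2,-\frac{10}3)$. It follows that $1-H\ge c\|\phi-e_2\|$ there for some $c>0$. Lemma \ref{lem:trap} gives a strict local minimum.

Finally, $\mathbf 1=(1,1,1)\in\D$. The kernel $K'=(36\,\mathbf 1\mathbf 1^\top+70\,e_2e_2^\top+189\,e_3e_3^\top)/295$ satisfies $K'^{-1}y=\frac{295}4(1,-2,4)$. Its residual has norm at most $\|K'^{-1}y\|/t<338/t$, and $338/t\le343/(t+3)$ for $t\ge203$.
\end{proof}

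\section{Conclusion and Perspectives}

Width does not remove the spurious minima of the regularized projector loss, in contrast with the penalized loss. For tame features, all critical points of the infinite-width problem nevertheless fit the data as the regularization vanishes. The worst-case exponent is $4\chi/(1+\chi)^2$ and the generic exponent is $1$. Without tameness, local minima with nearly maximal loss can persist.

These results describe the whole landscape and do not say which minimum a given algorithm finds. At fixed large $t$, descent from a well-conditioned kernel stays below the slow traps, so they matter mainly for warm starts and annealing. Three questions remain open: an effective bound on the threshold $T$ of Theorem \ref{th:main}, a version for features that share hidden layers, and a version for the population loss, where the kernels no longer lie in a finite-dimensional space.

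\end{document}
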